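# Pointwise Convergence of the Forward-Douglas–Rachford Splitting on Graphs of Any Size

Claude

*Autonomous unpublished manuscript*

### Abstract

Convergence rates of proximal splitting algorithms are usually measured in a Hilbert norm. On a graph with vertex set $V$, they guarantee accuracy $\varepsilon$ at every vertex only after about $\sqrt{|V|}/\varepsilon$ iterations. We remove this polynomial dependence on the size for graph total variation, for sums of Lovász extensions, and more generally for bounded monotone operators obeying a comparison principle, combined with a separable strongly monotone term. With a suitable step size, the unmodified forward-Douglas–Rachford algorithm is accurate at every vertex after $O(\varepsilon^{-4/3}\log|V|\log\varepsilon^{-1})$ iterations, although its reflections obey no maximum principle. Slightly damping its resolvents brings this down to $O(\varepsilon^{-1}\log^{3/2}|V|)$, which is optimal among local methods up to a factor $\sqrt{\log|V|}$. On graphs of polynomial growth, the size disappears from both bounds. In contrast, for labeling problems with three labels instead of two, we prove that every local method needs order $\sqrt{|V|}$ iterations.

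## 1 Introduction and Motivation

Raguet (2019) gives a preconditioned form of the forward-Douglas–Rachford splitting algorithm for the problem

$$\text{find } x\in\operatorname{zer}\Big(\sum_{i=1}^n A_i+B+C\Big),\tag{P1}$$

where each maximally monotone operator $A_i$ may involve only a few coordinates. Its counterpart in convex optimization is

$$\text{find } x\in\arg\min \sum_{i=1}^n g_i+f+h .\tag{P2}$$

The model case is total variation denoising on a graph $(V,E)$, that is, the minimization over $\mathbb R^V$ of

$$\tfrac12\|x-y\|^2+\sum_{(u,v)\in E}\lambda_{uv}|x_u-x_v|+\sum_{v\in V}h_v(x_v).\tag{P3}$$

In the experiments of that paper, the result is read one vertex at a time. Brain sources are detected by thresholding the coordinates, and each of three million points receives a label. In the second experiment, the stopping rule is itself in the supremum norm. The convergence theory, however, controls only a sum of squares over all vertices. Deducing that no single vertex is wrong by more than $\varepsilon$ costs a factor $\sqrt{|V|}$.

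We ask whether this factor is real. The answer is negative for scalar problems such as P3, which include labeling with two labels, and positive with three labels.

Let $\Lambda$ be the largest weighted degree in P3 and let $R\stackrel{\text{def}}{=}\Lambda/\varepsilon$, with $2\le R\le|V|$. The table gives the order of the number of iterations for reaching $\|x_k-x^*\|_\infty\le\varepsilon$.

| | any graph | polynomial growth |
|---|---|---|
| known, through Euclidean rates | $R\sqrt{\lvert V\rvert}$ | $R\sqrt{\lvert V\rvert}$ |
| forward-Douglas–Rachford (§ 3) | $R^{4/3}\log\lvert V\rvert\,\log R$ | $R^{4/3}\log^2R$ |
| the same with damped resolvents (§ 3) | $R\log^{3/2}\lvert V\rvert$ | $R\log^{3/2}R$ |
| lower bound for local methods (§ 4.1) | $R\log(\lvert V\rvert/R)$ | $R$ |

In particular, on a pixel grid, a number of iterations depending only on $R$ makes every pixel accurate, whatever the data and the size of the image.

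We discuss earlier work and the main obstacle in § 2. The convergence results are stated and proved in § 3, for both monotone inclusion and convex optimization. Two families of examples in § 4 give the lower bounds.

## 2 Two Geometries for One Algorithm

### 2.1 Euclidean Estimates

The forward-Douglas–Rachford algorithm descends from the generalized forward-backward algorithm of Raguet et al. (2013), and its three-operator form is analyzed by Davis and Yin (2017). Under strong convexity, accelerated splitting methods reduce the Euclidean distance to the solution at the rate $1/k$ (Chambolle and Pock, 2011; Davis and Yin, 2017). The constant involves the norm of a dual solution, which is of order $\Lambda\sqrt{|V|}$ for P3.

The same loss appears in the dense decomposition of graphs, an instance of P2. There, Harb et al. (2022) reach additive accuracy $\varepsilon$ in $O(\sqrt{|E|\Delta}/\varepsilon)$ iterations, where $\Delta$ is the maximal degree.

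Pointwise information is available by other means. Parametric maximum flow solves total variation denoising exactly, through global computations (Chambolle and Darbon, 2009). Chatterjee and Ghoshal (2026) give pointwise formulas for the exact minimizer. For dense decomposition, Christiansen et al. (2025) show that nearly balanced fractional orientations are accurate at every vertex, and that neighborhoods of radius $O(\varepsilon^{-2}\log^2|V|)$ determine the solution to relative accuracy $\varepsilon$. Their first result is the closest precedent of our proposition 3.4. None of these works bounds the pointwise error of a proximal splitting algorithm.

### 2.2 Comparison Principle and Reflections

The subdifferential of $|x_u-x_v|$ is *completely accretive* in the sense of Bénilan and Crandall (1991), so its resolvent is nonexpansive in every $\ell_p$-norm. Reflections do not inherit this property. Already the reflection through the diagonal of $\mathbb R^3$, which the algorithm applies at a vertex of degree three, has norm $5/3$ in $\ell_\infty$. Davydov et al. (2024) recover nonexpansiveness of reflections under a Lipschitz condition on the operators, but this excludes total variation.

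Our argument exploits the boundedness of the operators instead. With step size $\gamma$, a reflection maps an error $\xi+q$ to $\xi-q$, where $q=O(\gamma)$ in every coordinate. For a smooth convex function $\psi$,

$$\psi(\xi+q)-\psi(\xi-q)=2q\psi'(\xi)+\tfrac13q^3\psi'''(\xi)+\cdots .$$

The comparison principle makes the first term nonnegative after summation. The cubic terms of the two reflections nearly cancel, and the averaging step of the algorithm absorbs what is left, up to order four. This is the content of proposition 3.3.

The other tools are classical: the hyperbolic cosine potential (Spencer, 1977), exponential weights for localization (Combes and Thomas, 1973), and, for the damped version, smoothing followed by a linearly convergent method (Nesterov, 2005; Chambolle and Pock, 2011).

## 3 Pointwise Rates with Preconditioning

### 3.1 Algorithmic Scheme and Convergence Results

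Let $V$ be a finite set covered by subsets $V_1,\dots,V_n$. Two vertices are adjacent when they belong to a common $V_i$. We suppose that the resulting graph is connected, since otherwise the problem separates, and we denote its distance by $d$. We write $t_+\stackrel{\text{def}}{=}\max(t,0)$.

**(H1)** $B$ and $C$ act coordinatewise on $\mathbb R^V$. Each $C_v$ is maximally monotone on $\mathbb R$. There exist $m_v>0$ and $\kappa\ge1$ such that all difference quotients of $B_v\colon\mathbb R\to\mathbb R$ lie in $[m_v,\kappa m_v]$.

**(H2)** Each $A_i$ is maximally monotone on $\mathbb R^{V_i}$, and there exist $\lambda_{i,v}>0$ such that $|a_v|\le\lambda_{i,v}$ for all $a\in\operatorname{ran}A_i$.

**(H3)** Whenever $a\in A_iw$, $a'\in A_iw'$ and $s\ge0$,

$$\sum_{v\in V_i}(a_v-a'_v)(w_v-w'_v-s)_+\ge0 .$$

A maximally monotone operator with bounded range has full domain. The sum in P1 is therefore maximally and strongly monotone, and it has a unique zero $x^*$ (see Bauschke and Combettes, 2011).

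The corresponding assumptions for P2 are as follows.

**(h1)** $f(x)=\sum_vf_v(x_v)$ and $h(x)=\sum_vh_v(x_v)$. Each $f_v$ is $m_v$-strongly convex with $\kappa m_v$-Lipschitz derivative. Each $h_v$ is proper, convex and lower semicontinuous.

**(h2)** Each $g_i\colon\mathbb R^{V_i}\to\mathbb R$ is convex, and $\lambda_{i,v}$-Lipschitz in coordinate $v$.

**(h3)** For all $w,w'$ and $s\ge0$, the vector $\zeta=(w-w'-s\mathbf 1)_+$ satisfies $g_i(w-\zeta)+g_i(w'+\zeta)\le g_i(w)+g_i(w')$.

Hypothesis h3 is the translation submodularity of Murota (2003). It holds for any submodular $g$ such that $g(w+s\mathbf1)-g(w)$ depends only on $s$, because

$$w-\zeta=w\wedge(w'+s\mathbf1)\quad\text{and}\quad w'+\zeta+s\mathbf1=w\vee(w'+s\mathbf1).$$

This covers every convex function of a difference $x_u-x_v$, and the Lovász extension of every submodular set function.

We use the following diagonal preconditioners.

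**(C1)** $\Gamma=\operatorname{diag}(\gamma/m_v)$, with $0<\gamma\le1/(2\kappa)$.

**(C2)** $W_i=\operatorname{diag}(W_{i,v})_{v\in V_i}$, with $W_{i,v}=\lambda_{i,v}/\sum_j\lambda_{j,v}$.

Sums over $j$ at a vertex $v$ run over the indices such that $v\in V_j$. For $\alpha\ge0$, define

$$\Lambda\stackrel{\text{def}}{=}\max_{v}\frac{\sum_j\lambda_{j,v}}{m_v},\qquad N_v(\alpha)\stackrel{\text{def}}{=}\sum_{u\in V}\frac{m_u}{m_v}\exp(-\alpha\, d(u,v)),\qquad M\stackrel{\text{def}}{=}\max_vN_v(0).$$

Thus $1\le N_v(\alpha)\le M$, and $M=|V|$ when the $m_v$ are equal.

---

**Algorithm 1:** Preconditioned forward-Douglas–Rachford with damping $\nu\ge0$. For P2, take $A_i=\partial g_i$, $B=\nabla f$ and $C=\partial h$.

**Define** $J_i\stackrel{\text{def}}{=}\frac1{1+\nu}\big(\nu\,\mathrm{Id}+J_{(1+\nu)W_i^{-1}\Gamma A_i}\big)$, where $J_A=(\mathrm{Id}+A)^{-1}$.

**Initialize** $x_0$ as the zero of $B+C$, and $z_{i,0}=(x_0-\Gamma Bx_0)_{|V_i}$.

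**For** $k=0,1,\dots$

$$\begin{aligned}
w_{i,k}&=J_i\big((2x_k-\Gamma Bx_k)_{|V_i}-z_{i,k}\big)&&\text{for all }i,\\
z_{i,k+1}&=z_{i,k}+w_{i,k}-x_{k|V_i}&&\text{for all }i,\\
x_{k+1}&=J_{\Gamma C}\big(\textstyle\sum_iW_iz_{i,k+1}\big).
\end{aligned}$$

---

For $\nu=0$, this is algorithm 1 of Raguet (2019) with relaxation parameters equal to one. The initialization is coordinatewise; for P3 it is $x_0=\operatorname{prox}_h(y)$. Damping requires no additional variable and no additional resolvent.

**Theorem 3.1.** *Assume H1–3 and C1–2. Let $o\in V$ and $N=N_o(\gamma/20)$. For every $k\in\mathbb N$, the following holds.*

*(i) If $\nu=0$, then*
$$|x_{k,o}-x^*_o|\le\Lambda\Big(\exp(-\gamma k/5)+101\,(\gamma\log 3N)^{3/4}\Big).$$

*(ii) If $\nu=\gamma$, then*
$$|x_{k,o}-x^*_o|\le\Lambda\Big(\sqrt N\exp(-\gamma k/5)+5\gamma\sqrt{\log 3N}\Big).$$

*(iii) If $\nu=0$ and $\delta_k=\max_i\|z_{i,k+1}-z_{i,k}\|_\infty$, then*
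$$\|x_k-x^*\|_\infty\le\delta_k/\gamma+4\sqrt{\Lambda\delta_k\log 2M}.$$

Statement (iii) is a computable stopping rule in the supremum norm. The first two statements give the iteration counts announced in § 1.

**Corollary 3.1.** *Theorem 3.1 applies to P2 under h1–3. For both P1 and P2, let $R=\Lambda/\varepsilon\ge2$. Then $\|x_k-x^*\|_\infty\le\varepsilon$ in each of the following cases.*

*(i) $\nu=0$, $\ \gamma=\min\big\{\frac1{2\kappa},\frac{(202R)^{-4/3}}{\log 3M}\big\}$ and $k\ge\frac5\gamma\log 2R$.*

*(ii) $\nu=\gamma=\min\big\{\frac1{2\kappa},\frac1{10R\sqrt{\log 3M}}\big\}$ and $k\ge\frac5\gamma\log(2R\sqrt M)$.*

*Suppose moreover that the $m_v$ are equal and that every ball of radius $j$ has at most $K(1+j)^D$ vertices. Then, with suitable step sizes, $O(R^{4/3}\log^2R)$ undamped iterations or $O(R\log^{3/2}R)$ damped iterations suffice. The constants depend only on $K$, $D$ and $\kappa$.*

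**Remark 3.1.** Here are three consequences.

- After that many iterations, the thresholded support $\{v:|x_{k,v}|>a\}$ agrees with that of $x^*$ at every vertex where $\big||x^*_v|-a\big|>\varepsilon$.
- The labeling model of Raguet (2019, equation 4.2) is covered when there are two labels. Write each distribution as $(x_v,1-x_v)$, let $h_v$ be the indicator of $[0,1]$, and extend the smoothed Kullback–Leibler term quadratically outside this interval. Then $\kappa$ depends only on the smoothing parameter.
- For $f=\frac12\|\cdot\|^2$, $h=0$ and $g_{uv}(x)=\max(x_u,x_v)$, the vector $-x^*$ is the dense decomposition of the graph. Every coordinate is obtained within $\varepsilon$ in $O\big(\frac\Delta\varepsilon\sqrt{\log|V|}\log\frac{\Delta|V|}\varepsilon\big)$ iterations of linear cost.

### 3.2 Convergence Proof

We work with arrays indexed by the pairs $(i,v)$ such that $v\in V_i$. A vector of $\mathbb R^V$ is regarded as an array that does not depend on $i$. Products, functions and inequalities are understood entrywise.

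Fix $o\in V$ and $\alpha\ge0$. For an array $F$, define the averages

$$\bar F_v\stackrel{\text{def}}{=}\sum_iW_{i,v}F_{i,v},\qquad \langle F\rangle\stackrel{\text{def}}{=}\frac1{N_o(\alpha)}\sum_v\frac{m_v}{m_o}\exp(-\alpha\, d(o,v))\,\bar F_v .$$

Both are averages with respect to probability weights. We normalize the operators by setting $\tilde B_v=B_v/m_v$ and $\tilde C_v=C_v/m_v$. We write $p\in\tilde Aw$ when $(m_vW_{i,v}p_{i,v})_{v\in V_i}\in A_iw_i$ for every $i$. By H2 and C2, any such $p$ satisfies $|p|\le\Lambda$.

We repeatedly use the inequalities

$$|\sinh(s+t)|\le\cosh(s+t)\le\exp(|t|)\cosh s.\tag{3.1}$$

**Proposition 3.1.** *(i) Let $\varphi(t)=t$, or $\varphi(t)=\sinh\beta t$ with $\beta>0$. If $p\in\tilde Aw$ and $p'\in\tilde Aw'$, then*
$$\big\langle(p-p')\varphi(w-w')\big\rangle\ge-\alpha\big\langle|(p-p')\varphi(w-w')|\big\rangle .$$

*(ii) Let $\xi\in\mathbb R^V$ and $U=\langle\cosh\xi\rangle$. Then $\langle\xi\sinh\xi\rangle\ge U\log U$ and $|\xi_o|\le\log(2N_o(\alpha)U)$.*

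*Proof.* (i). We have

$$\varphi(t)=\varphi'(0)\,t+\int_0^\infty\varphi''(s)\big((t-s)_+-(-t-s)_+\big)\,ds,$$

with nonnegative coefficients. Set $F=(p-p')\varphi(w-w')$. Applying H3 to the two points in both orders gives $\sum_{v\in V_i}m_vW_{i,v}F_{i,v}\ge0$ for each $i$.

Let $\chi_v=\exp(-\alpha d(o,v))$, and let $\chi^{(i)}$ be its minimum over $V_i$. The vertices of $V_i$ are pairwise adjacent, so $0\le\chi_v-\chi^{(i)}\le\alpha\chi_v$ on $V_i$. Hence

$$\sum_{v\in V_i}\chi_vm_vW_{i,v}F_{i,v}\ge-\alpha\sum_{v\in V_i}\chi_vm_vW_{i,v}|F_{i,v}|,$$

and we sum over $i$.

(ii). The function $\log\cosh$ is convex and vanishes at zero, so $t\tanh t\ge\log\cosh t$. By Jensen's inequality,

$$\langle\xi\sinh\xi\rangle\ge\langle\cosh\xi\,\log\cosh\xi\rangle\ge U\log U.$$

Finally, $\exp|\xi_o|\le2\cosh\xi_o\le2N_o(\alpha)U$. ∎

We now rewrite the iteration. By the definition of $J_i$, there is an array $p_k$ such that

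$$w_k=2x_k-\gamma\tilde Bx_k-z_k-\gamma p_k,\qquad p_k\in\tilde A(w_k-\nu\gamma p_k).$$

Consequently,

$$z_{k+1}=x_k-\gamma\tilde Bx_k-\gamma p_k,\qquad \bar z_k\in x_k+\gamma\tilde Cx_k.\tag{3.2}$$

The first equality also holds for $k=-1$ if we set $x_{-1}=x_0$ and $p_{-1}=0$.

The operator $(A_i^{-1}+\nu W_i^{-1}\Gamma)^{-1}$ is maximally monotone and has the same range as $A_i$. Problem P1 with these operators therefore has a unique solution $x^\nu$, which is $x^*$ when $\nu=0$. Choose an array $p^\nu$ such that

$$p^\nu\in\tilde A(x^\nu-\nu\gamma p^\nu),\qquad-\tilde Bx^\nu-\bar p^{\,\nu}\in\tilde Cx^\nu,\tag{3.3}$$

and set $z^\nu=x^\nu-\gamma\tilde Bx^\nu-\gamma p^\nu$. The errors are

$$\begin{aligned}
\xi_k&=x_k-x^\nu,& e_k&=z_k-z^\nu,& t_k&=x_k-w_k,\\
b_k&=\gamma(\tilde Bx_k-\tilde Bx^\nu),& c_k&=\bar e_k-\xi_k,& q_k&=\gamma(p_k-p^\nu).
\end{aligned}$$

They satisfy

$$e_{k+1}=\xi_k-b_k-q_k,\qquad e_k=e_{k+1}+t_k,\qquad w_k-x^\nu=\xi_k-t_k.\tag{3.4}$$

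By H1 and C1, each entry of $b_k$ is the corresponding entry of $\xi_k$ times a number in $[\gamma,\frac12]$. By monotonicity of each $C_v$,

$$c_k\xi_k\ge0,\qquad(c_{k+1}-c_k)(\xi_{k+1}-\xi_k)\ge0.\tag{3.5}$$

The next proposition shows that all copies of a coordinate stay within $O(\gamma\Lambda)$ of each other, even though $C$ may be unbounded.

**Proposition 3.2.** *Let $r=2\gamma\Lambda$. Then $|e_0|\le\Lambda$, and for all $k\in\mathbb N$,*
$$|b_k|,\,|c_k|,\,|q_k|\le r,\qquad|\xi_k|\le2\Lambda,\qquad|e_k-\xi_k|\le3r,\qquad|t_k|\le5r.$$

*Proof.* The bound on $q_k$ follows from $|p_k|,|p^\nu|\le\Lambda$; likewise $|q_{-1}|\le\gamma\Lambda$. Fix a vertex. Averaging the first equality in 3.4 gives

$$\xi_{k+1}+c_{k+1}=\xi_k-b_k-\bar q_k\qquad(k\ge-1).\tag{3.6}$$

For $k=-1$ this reads $b_0+c_0=-\bar q_{-1}$. Since $b_0c_0\ge0$, we get $|b_0|,|c_0|\le\gamma\Lambda$, and hence $|\xi_0|\le\Lambda$. It follows that

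$$|e_0|=|\xi_0-b_0-q_{-1}|\le(1-\gamma)\Lambda+\gamma\Lambda=\Lambda.$$

Assume now that $|b_k|,|c_k|\le r$.

Suppose that $b_{k+1}>r$. Then $\xi_{k+1}>\max(\xi_k,0)$, so $c_{k+1}\ge0$. Equation 3.6 gives $b_{k+1}-b_k\le\xi_{k+1}-\xi_k\le r-b_k$, a contradiction.

Suppose that $c_{k+1}>r$. Then $\xi_{k+1}\ge\max(\xi_k,0)$ by 3.5. Since $\mathrm{Id}-\gamma\tilde B$ is nondecreasing, $\xi_k-b_k\le\xi_{k+1}-b_{k+1}\le\xi_{k+1}$. Equation 3.6 gives $c_{k+1}\le r$, a contradiction.

The lower bounds are symmetric, which completes the induction. The remaining estimates follow from $\gamma|\xi_k|\le|b_k|$ and from

$$e_k-\xi_k=c_k-q_{k-1}+\bar q_{k-1},\qquad t_k=(e_k-\xi_k)+b_k+q_k.\qquad∎$$

The following scalar inequality takes the place of the averagedness of the forward-Douglas–Rachford operator.

**Proposition 3.3.** *Let $0<\theta\le1/50$. Let $\xi,b,q,t$ be real numbers with $|b|,|q|\le\theta$, $|t|\le5\theta$, and $b=s\xi$ for some $s\in[\gamma,\frac12]$. Set $e^+=\xi-b-q$ and $e=e^++t$. Then*

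$$\cosh e-\cosh e^+-(e-\xi)\sinh\xi-q\sinh(\xi-t)\ \ge\ \frac\gamma4\,\xi\sinh\xi-12\,\theta^4\cosh\xi .$$

*Proof.* Let $Q=b+q$, so that $|Q|\le2\theta\le0.04$. The left-hand side equals $G(t)+b\sinh(\xi-t)$, where

$$G(\tau)=\cosh(\xi-Q+\tau)-\cosh(\xi-Q)-(\tau-Q)\sinh\xi-Q\sinh(\xi-\tau).$$

We have $G(0)=0$. By Taylor's formula and 3.1,

$$|G'(0)|=|\sinh(\xi-Q)-\sinh\xi+Q\cosh\xi|\le\tfrac12Q^2\exp(|Q|)\cosh\xi\le2.1\,\theta^2\cosh\xi.$$

For $|\tau|\le0.1$, inequality 3.1 also gives

$$G''(\tau)=\cosh(\xi-Q+\tau)-Q\sinh(\xi-\tau)\ge\big(\exp(-0.14)-0.04\exp(0.1)\big)\cosh\xi\ge0.8\cosh\xi .$$

Hence $G(t)\ge(0.4t^2-2.1\theta^2|t|)\cosh\xi$.

For the remaining term,

$$b\sinh(\xi-t)\ge b\sinh\xi-1.11|bt|\cosh\xi\ge b\sinh\xi-(0.3t^2+1.03b^2)\cosh\xi .$$

Since $\tanh$ is concave on $\mathbb R_+$ and $\tanh1>\frac34$, we have $|b|\le\frac12\min(|\xi|,1)\le\frac23\tanh|\xi|$. Thus $1.03b^2\cosh\xi\le\frac34b\sinh\xi$. Altogether, the left-hand side is at least

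$$\tfrac14b\sinh\xi+(0.1t^2-2.1\theta^2|t|)\cosh\xi .$$

We conclude with $b\sinh\xi\ge\gamma\xi\sinh\xi$ and $0.1t^2-2.1\theta^2|t|\ge-12\theta^4$. ∎

The last ingredient does not involve the algorithm. It says that an approximate solution of the optimality conditions is accurate at every vertex.

**Proposition 3.4.** *Let $x\in\mathbb R^V$, $c\in\tilde Cx$ and $p\in\tilde Aw$ satisfy $|w-x|\le\delta$ and $|\bar p+\tilde Bx+c|\le\sigma$. Then, for every $\alpha\ge0$,*

$$|x_o-x^*_o|\le\sigma+4\alpha\Lambda+4\sqrt{\Lambda\delta\log 2N_o(\alpha)} .$$

*Proof.* Let $\xi=x-x^*$ and $N=N_o(\alpha)$, and let $p^*$ be given by 3.3 with $\nu=0$. By H1,

$$(\bar p-\bar p^{\,*})\operatorname{sign}\xi\le\sigma-|\xi|.\tag{3.7}$$

In particular $|\xi|\le\sigma+2\Lambda$, which settles the case $\delta\log2N>\Lambda$. The case $\delta=0$ follows by a limit, so assume $0<\delta\log2N\le\Lambda$.

Set $\beta=\frac12\sqrt{\log(2N)/(\Lambda\delta)}$, so that $\beta\delta\le\frac12$, and let $U=\langle\cosh\beta\xi\rangle$. By 3.1,

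$$|\sinh\beta(w-x^*)|\le2\cosh\beta\xi,\qquad|\sinh\beta(w-x^*)-\sinh\beta\xi|\le2\beta\delta\cosh\beta\xi .$$

Since $|p-p^*|\le2\Lambda$, proposition 3.1 (i) and inequality 3.7 give

$$-4\alpha\Lambda U\le\big\langle(p-p^*)\sinh\beta(w-x^*)\big\rangle\le-\langle\xi\sinh\beta\xi\rangle+(\sigma+4\beta\delta\Lambda)U .$$

By proposition 3.1 (ii), $\log U\le\beta(\sigma+4\alpha\Lambda+4\beta\delta\Lambda)$, and therefore

$$|\xi_o|\le\frac{\log2N}\beta+\sigma+4\alpha\Lambda+4\beta\delta\Lambda.$$

Substituting the value of $\beta$ gives the claim. ∎

*Proof of theorem 3.1.* In (i) and (ii) we take $\alpha=\gamma/20$.

(i). If $\gamma\log3N>1$, the claim follows from $|\xi_k|\le2\Lambda$. Otherwise set

$$\theta=\tfrac1{50}(\gamma\log3N)^{1/4},\qquad\beta=\frac\theta{2\gamma\Lambda},\qquad Z_k=\langle\cosh\beta e_k\rangle,\qquad U_k=\langle\cosh\beta\xi_k\rangle .$$

By proposition 3.2 and equations 3.4, proposition 3.3 applies to every entry of $\beta(\xi_k,b_k,q_k,t_k)$. The two terms subtracted in its left-hand side are controlled as follows. By 3.5,

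$$\langle(e_k-\xi_k)\sinh\beta\xi_k\rangle=\langle c_k\sinh\beta\xi_k\rangle\ge0.\tag{3.8}$$

By proposition 3.1 (i), applied to $p_k\in\tilde Aw_k$ and $p^*\in\tilde Ax^*$, and by 3.1,

$$\langle\beta q_k\sinh\beta(\xi_k-t_k)\rangle\ge-1.2\,\alpha\theta\,U_k .$$

Averaging the inequality of proposition 3.3 and using proposition 3.1 (ii), we obtain

$$Z_{k+1}\le Z_k-\frac\gamma4U_k\log U_k+(12\theta^4+1.2\alpha\theta)U_k .\tag{3.9}$$

Convexity of $\cosh$ and 3.8 give $U_k\le Z_k$. Since $\beta|e_k-\xi_k|\le0.06$, we also have $Z_k\le\exp(0.06)U_k$.

Let $\ell_k=\log Z_k$. Divide 3.9 by $Z_k$ and use $\log(1+s)\le s$, $\log U_k\ge0$ and $\frac14\exp(-0.06)\ge\frac15$. This gives

$$\ell_{k+1}\le\ell_k-\frac\gamma5(\ell_k-0.06)+12\theta^4+1.2\alpha\theta .$$

Since $\ell_0\le\beta\Lambda$,

$$\ell_k\le\beta\Lambda\exp(-\gamma k/5)+0.06+(60\theta^4+6\alpha\theta)/\gamma .$$

By proposition 3.1 (ii), $\beta|\xi_{k,o}|\le\log2N+\ell_k$. Hence

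$$\frac{|\xi_{k,o}|}\Lambda\le\exp(-\gamma k/5)+\frac{2\gamma\log3N}\theta+120\theta^3+12\alpha .$$

Because $\gamma\le\gamma\log3N\le1$, the last three terms are at most $100$, $0.001$ and $0.6$ times $(\gamma\log3N)^{3/4}$, respectively.

(ii). Equations 3.4 give the identity

$$\tfrac12e_k^2-\tfrac12e_{k+1}^2=(e_k-\xi_k)\xi_k+\tfrac12t_k^2+b_k(\xi_k-t_k)+q_k(\xi_k-t_k).$$

The first term on the right has nonnegative average by 3.5. For the third,

$$b_k(\xi_k-t_k)\ge b_k\xi_k-b_k^2-\tfrac14t_k^2\ge\tfrac\gamma2\xi_k^2-\tfrac14t_k^2 .$$

For the fourth, apply proposition 3.1 (i) with $\varphi(t)=t$ to $p_k$ and $p^\nu$. As $\nu=\gamma$, their arguments differ by $\xi_k-t_k-\gamma q_k$. Thus

$$\langle q_k(\xi_k-t_k)\rangle\ge\gamma\langle q_k^2\rangle-\tfrac\alpha2\langle\xi_k^2+t_k^2+3q_k^2\rangle .$$

We add these estimates and use $e_{k+1}^2\le2(\xi_k^2+q_k^2)$ to get

$$\langle e_k^2\rangle-\langle e_{k+1}^2\rangle\ge0.95\,\gamma\langle\xi_k^2+q_k^2\rangle\ge0.475\,\gamma\langle e_{k+1}^2\rangle .$$

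For $\gamma\le\frac12$ we have $1+0.475\gamma\ge\exp(2\gamma/5)$. Also, $\langle\xi_k^2\rangle\le\langle e_k^2\rangle$ by 3.5. Therefore

$$|x_{k,o}-x^\nu_o|\le\sqrt{N\langle e_k^2\rangle}\le\Lambda\sqrt N\exp(-\gamma k/5).$$

Finally, by 3.3, proposition 3.4 applies to $x^\nu$ with $\sigma=0$ and $\delta=\gamma^2\Lambda$. It yields

$$|x^\nu_o-x^*_o|\le\gamma\Lambda\big(0.2+4\sqrt{\log2N}\big)\le5\gamma\Lambda\sqrt{\log3N}.$$

(iii). We have $w_k-x_k=z_{k+1}-z_k$. By 3.2, $\bar z_k-\bar z_{k+1}=\gamma(\bar p_k+\tilde Bx_k+c)$ for some $c\in\tilde Cx_k$. Apply proposition 3.4 with $\delta=\delta_k$, $\sigma=\delta_k/\gamma$ and $\alpha=0$. ∎

*Proof of corollary 3.1.* Hypotheses h1–2 clearly imply H1–2. Let $a\in\partial g_i(w)$ and $a'\in\partial g_i(w')$, and take $\zeta$ as in h3. The subgradient inequalities give

$$\sum_v(a_v-a'_v)\zeta_v\ge g_i(w)+g_i(w')-g_i(w-\zeta)-g_i(w'+\zeta)\ge0,$$

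which is H3.

In cases (i) and (ii), $N\le M$ implies that each of the two terms in the corresponding bound of theorem 3.1 is at most $\varepsilon/2$.

Under the growth assumption, summation by parts gives

$$N_o(\alpha)\le K\alpha\sum_{j\ge0}(1+j)^D\exp(-\alpha j)=O(\alpha^{-D}).$$

Hence $\log3N=O(\log\gamma^{-1})$, uniformly in $o$. Take for $\gamma$ a small enough multiple of $R^{-4/3}/\log R$ in the undamped case, and of $R^{-1}/\sqrt{\log R}$ in the damped case. Then take for $k$ a large enough multiple of $\gamma^{-1}\log R$. ∎

## 4 Illustration of the Limits

Say that a method has *radius* $k$ if its output at each vertex $v$ depends only on the graph, its weights, and the data $y_u$ with $d(u,v)\le k$. Nothing is assumed about its arithmetic cost or memory.

The iterate $x_k$ of algorithm 1 has radius $k$. Likewise, $k$ iterations of the generalized forward-backward or primal-dual algorithms have radius $O(k)$, when their steps and diagonal preconditioners do not depend on the data.

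### 4.1 Scalar Denoising on a Tree

**Proposition 4.1.** *Let $\lambda>0$, let $\ell\ge2$ and $j\ge1$ be integers, and set $\varepsilon=\lambda/(2\ell)$. There is a tree with $\ell(2^j-1)$ vertices and degrees at most three with the following property. For P3 with $h=0$ and all weights equal to $\lambda$, every method of radius less than $j\ell-1$ makes an error of at least $\varepsilon$ at some vertex, for some data.*

*Proof.* Take a complete binary tree with $j$ levels. Replace each node by a path of $\ell$ vertices, and join the last vertex of each path to the first vertices of its child paths. The root $o$ is the first vertex of the top path. The leaves, meaning the vertices without children, are at distance $j\ell-1$ from $o$.

Define a flow $\tau_v$ from each vertex to its parent. Set $\tau_o=0$. If $v$ has $c\in\{1,2\}$ children, give each of them the value $(\tau_v+\varepsilon)/c$. By induction, $\tau\le\ell\varepsilon$ at the first vertex of each path. Hence $0\le\tau\le2\ell\varepsilon=\lambda$ everywhere.

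Let $y_v=\tau_v+\varepsilon$ at the leaves and $y_v=0$ elsewhere. At every vertex,

$$y_v-\tau_v+\sum_{u\text{ child of }v}\tau_u=\varepsilon .$$

These are the optimality conditions for $x^*=\varepsilon\mathbf1$. For the data $-y$, the solution is $-\varepsilon\mathbf1$. The two data sets agree except at the leaves, so the method returns the same value at $o$ for both. ∎

Here $R$ is of order $\ell$, so the necessary radius is of order $R\log(|V|/R)$. When $|V|\ge R^2$, corollary 3.1 (ii) matches this up to a factor $\sqrt{\log|V|}$. For $j=1$ the tree is a path, and the necessary radius is of order $R$.

### 4.2 Labeling with Three Labels

Let $\triangle$ be the probability simplex of $\mathbb R^3$. For $y\in\triangle^V$, consider the labeling model with quadratic fidelity,

$$\min_{x\in\triangle^V}\ \tfrac12\sum_{v\in V}\|x_v-y_v\|^2+\lambda\sum_{(u,v)\in E}\|x_u-x_v\|_1 .\tag{4.1}$$

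The total variation acts on each label separately, so only the simplex constraint falls outside our hypotheses. This is enough to change the answer.

**Proposition 4.2.** *Let $\lambda=1/30$. There are arbitrarily large trees with degrees at most three on which every method for 4.1 of radius less than $\sqrt{|V|/2}$ makes an error of at least $1/150$ in some coordinate, for some data.*

*Proof.* The idea is that the constraint $x_{v,1}+x_{v,2}+x_{v,3}=1$ can add two small displacements. Repeating this along a binary tree turns many tiny displacements into a large one.

*The tree.* Take a complete binary tree of *branching* vertices, with depths $0,\dots,j-1$ and root $o$. Attach to each vertex of its last level two paths of $2^j$ vertices. Then $|V|\le2\cdot4^j$, and the leaves are at distance $j+2^j-1\ge\sqrt{|V|/2}$ from $o$.

*Labels and base point.* Give each vertex a label $k(v)$, with $k(o)=1$. The two children of a branching vertex receive the two other labels. The child of a path vertex keeps the label of its parent.

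Set $x^\circ_o=(\frac12,\frac13,\frac16)$. If $v$ is a child of $u$, obtain $x^\circ_v$ from $x^\circ_u$ by exchanging the two coordinates other than $k(v)$. Set $\sigma_v=\lambda\operatorname{sign}(x^\circ_u-x^\circ_v)$ and $\sigma_o=0$. The coordinates of $\sigma_v$ sum to zero, and its coordinate $k(v)$ vanishes.

*The solution.* Let $a=\pm\lambda/5$. Define numbers $(a_v,\tau_v)$ by $(a_o,\tau_o)=(a,0)$ and, for a child $v$ of $u$,

$$(a_v,\tau_v)=\begin{cases}\big(-\tfrac12a_u,\ \tfrac32a_u-\tau_u\big)&\text{if $u$ is branching,}\\[2pt] \big(a_u,\ \tau_u-\tfrac32a_u\big)&\text{otherwise.}\end{cases}$$

Along the ancestors of any vertex, the numbers $|a_u|$ sum to at most $2|a|+2^j2^{-j}|a|=3|a|$. Hence $|\tau_v|\le\frac92|a|\le\lambda$.

Write $\mathbf e_v$ for the basis vector of index $k(v)$, and set

$$\xi_v=\tfrac12a_v(3\mathbf e_v-\mathbf1),\qquad x_v=x^\circ_v+\xi_v\in\triangle .$$

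Consider the edge from $u$ to its child $v$. The coordinates $k(v)$ of $x_u$ and $x_v$ are equal. The two other differences keep the signs they have in $x^\circ$, where they are at least $\frac16$ in absolute value. Therefore $\sigma_v+\tau_v\mathbf e_v$ is a subgradient of $\lambda\|\cdot\|_1$ at $x_u-x_v$.

*The data.* At a vertex $u$ that is not a leaf, the vector

$$\xi_u-\tau_u\mathbf e_u+\sum_{v\text{ child of }u}\tau_v\mathbf e_v$$

equals $(a_u-\tau_u)\mathbf1$ if $u$ is branching, and $-\frac12a_u\mathbf1$ otherwise. Define

$$y_u=x^\circ_u-\sigma_u+\sum_{v\text{ child of }u}\sigma_v,$$

adding $\xi_u-\tau_u(\mathbf e_u-\frac13\mathbf1)$ when $u$ is a leaf. The coordinates of $y_u$ sum to one and differ from those of $x^\circ_u$ by at most $5\lambda=\frac16$, so $y_u\in\triangle$.

At every vertex, $x_u-y_u$ plus the edge subgradients is now a multiple of $\mathbf1$. Hence $x$ is the unique minimizer of 4.1.

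The two choices of $a$ give data that differ only at the leaves. They give solutions whose first coordinates at $o$ differ by $2/150$. ∎

On graphs of bounded degree, the accelerated algorithm of Chambolle and Pock (2011) reaches any fixed Euclidean accuracy on 4.1 in $O(\sqrt{|V|})$ iterations. The order in proposition 4.2 is therefore exact.

## 5 Conclusion

For scalar problems obeying a comparison principle, the forward-Douglas–Rachford algorithm is accurate at every vertex after a number of iterations that is at most logarithmic in the size of the graph. With damped resolvents it is nearly optimal among all local methods. With three labels, the factor $\sqrt{|V|}$ of the Euclidean theory cannot be avoided.

Our rates require a step size chosen according to the target accuracy, and a separable operator $B$; inverse problems with a general observation operator are not covered. We do not know whether the exponent $3/4$ in theorem 3.1 (i) is sharp, nor whether a splitting method can remove the remaining factor $\sqrt{\log|V|}$.
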